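# The Sample Complexity of Learning Long-term Risk from Short-term Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed estimators are used to predict the long-term risk of a stochastic system from short rollouts labelled safe or unsafe. Their error bounds assume that the drift is known, in which case the governing partial differential equation (PDE) determines the answer without data. We determine what the data can deliver when the drift is unknown and merely bounded. Consider $N$ rollouts of length $T$ of a nondegenerate diffusion in a safe set of unit volume in $\mathbb R^d$. We prove that the minimax error of the risk probability, uniformly over all horizons, is $N^{-1/2+o(1)}$ for $d=1$, polynomially small for $d=2$, and
$$\exp\Big(-\Theta\big((T\log N)^{d/(2d-2)}\big)\Big)\qquad\text{for } d\ge3 .$$
The sample complexity therefore changes from polynomial to quasi-polynomial at dimension three. Any solution of the PDE that fits the short-term data attains these rates, even if its drift is wrong. The lower bound holds for arbitrarily small smooth drifts and adaptively chosen initial states. For plain Monte Carlo data it holds already in a fixed box.

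**Keywords:** Risk probability estimation; physics-informed learning; extrapolation; minimax rates.

## 1. Introduction

A safety specification concerns long horizons, while the experiments available to check it are short. Wang and Nakahira (2023) proposed to bridge this gap with PIPE, a neural network that fits Monte Carlo (MC) frequencies of safe rollouts under a convection-diffusion constraint. They showed that a network without the constraint can extrapolate arbitrarily badly, and they bounded the error of a network with it. Inferring long-term risk from short-term samples is the stated goal of their later work (Wang, Chern and Nakahira, 2024). In these bounds, however, the PDE is fully known, and the rollouts play no role. Whether short rollouts can reveal long-term risk that the model does not already determine is a different question. It raises three difficulties.

- *The dynamics are not identifiable.* Different drifts can give the same risk at every state and horizon, so one cannot first recover the system.
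- *Analytic continuation deteriorates.* The risk is analytic in the horizon, but the resulting stability exponent tends to zero as the horizon grows.
- *Lower bounds must be physical.* It is not enough to find two curves that agree early and separate late. Both must be risk curves of admissible systems on the same safe set.

We answer the question in every dimension, up to constants in the exponent. Accuracy $\delta$ at all horizons takes polynomially many rollouts when $d\le2$. When $d\ge3$, the necessary and sufficient number is
$$N=\exp\Big(\Theta\big(T^{-1}(\log(1/\delta))^{2-2/d}\big)\Big),$$
with constants that depend only on $d$. In this regime the error exponent depends on the data through $T\log N$, so doubling the length of the rollouts has the same effect on it as squaring their number.

## 2. Related Works

### 2.1 Physics-informed risk estimation

Chern et al. (2021) characterize safety and recovery probabilities by convection-diffusion equations. Wang and Nakahira (2023) and Wang, Chern and Nakahira (2024) learn their solutions with neural networks, and Sun et al. (2026) treat jumps and memory. These methods solve a forward problem with given coefficients. We assume only the form of the equation and obtain matching upper and lower bounds in terms of the data.

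### 2.2 Inference from exit times

Bal and Chou (2004) study the recovery of a one-dimensional diffusion from its complete exit time distribution and find it severely ill-posed. Cristofol and Roques (2017) prove one-dimensional uniqueness results from short-time expectations. Newton and Vega Coso (2026) obtain minimax rates for one-dimensional coefficients from uncensored exit data. Huang (2026) estimates a multidimensional drift from censored state trajectories, which carry more information than safety labels. Our target is the unobserved part of the exit time distribution. To our knowledge, its minimax rate has not been determined before.

### 2.3 Extrapolation of exponential sums

Brown and Grabovsky (2024) show that completely monotone functions that agree to precision $\varepsilon$ on $[0,T]$ can differ at $t>T$ by about $\varepsilon^{(2/\pi)\arcsin(T/t)}$, and by no more. Balanced against exponential decay, an estimate of this type gives only $\exp(-c\sqrt{\log(1/\varepsilon)})$ uniformly in $t$. Sparse exponents, as in dimension one, give much better stability (Borwein and Erdélyi, 1997; Katz, Batenkov and Giordano, 2025).

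Our upper bound combines the volume contraction argument of Constantin, Foias and Temam (1985) with a recurrence estimate in the spirit of Turán (1984), applied at every dyadic time scale. One of our lower bounds adapts the moment method of Fattorini and Russell (1971).

## 3. Problem Formulation

Consider the closed-loop system
$$dx_t=f(x_t)\,dt+\sigma\,dW_t,\qquad x_t\in\mathbb R^d,$$
where $W$ is a standard Wiener process and $\sigma>0$. The safe set $\Omega$ is a bounded Lipschitz domain. After rescaling we assume $\sigma=1$ and $|\Omega|\le1$. For a safe set of volume $V$, this amounts to measuring time in units of $V^{2/d}/\sigma^2$. Fix $B>0$, and call a drift *admissible* if it is Borel measurable and $|f|\le B$.

**Definition 1 (Safety curve).** Let $\tau$ be the first exit time from $\Omega$, and put $F_f(x,t)=\mathbb P(\tau>t\mid x_0=x)$. For a probability measure $\rho$ on $\Omega$, possibly a point mass, the safety curve is
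$$t\mapsto F_f(\rho,t)=\int F_f(x,t)\,\rho(dx).$$

The risk probability is $1-F_f$. Recovery probabilities from a bounded unsafe set are covered by taking $\Omega$ to be that set.

A rollout of length $T$ reveals its safety label at every horizon up to $T$. Its *outcome* is thus $\min(\tau,T)$.

**Definition 2 (Minimax error).** A learner knows $\Omega$, $\rho$ and $B$, but not $f$. It performs $N$ rollouts, choosing each initial state in light of the earlier outcomes, and returns a curve $\hat F$. The minimax error is
$$R_N=\sup_{\Omega,\rho}\ \inf_{\text{learners}}\ \sup_{f\text{ admissible}}\ \mathbb E\,\sup_{t\ge0}|\hat F(t)-F_f(\rho,t)| .$$

**Remark.** If $\Omega$ is a ball centred at the origin, all drifts $f(x)=Jx$ with $J$ antisymmetric give the same function $F_f$. Even unlimited outcomes therefore do not identify the drift.

## 4. Proposed Method

The function $F_f$ solves the backward Kolmogorov equation
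$$\partial_tF=\tfrac12\Delta F+f\cdot\nabla F\ \text{ in }\Omega,\qquad F=0\ \text{ on }\partial\Omega,\qquad F(\cdot,0)=1. \tag{1}$$
We use the principle of PIPE with the drift made trainable. Start all rollouts from $\rho$, and let $\bar F(t)$ be the fraction that are still safe at time $t\le T$. Find any admissible $\hat f$ with small data loss
$$\mathcal L(\hat f)=\sup_{0\le t\le T}|F_{\hat f}(\rho,t)-\bar F(t)|,$$
and predict with $F_{\hat f}(\rho,t)$ at all horizons.

No uniqueness of the fit is needed, since the guarantee depends only on the loss attained. If (1) is solved for $\hat f$ by a network with uniform error $\eta$, one adds $\eta$ to the measured loss and to the final error. Controlling $\eta$ is a forward problem with known coefficients, and we do not pursue it here.

## 5. Performance Analysis

Throughout, $\alpha=d/(2d-2)$ for $d\ge2$. The positive constants $c_d,C_d$ depend only on $d$, and $c,C$ may also depend on $B$ and $T$. Constants may change from line to line.

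**Theorem 1 (Minimax rate).** For all $N\ge N_0(d,B,T)$,
$$\begin{aligned}
cN^{-1/2}&\le R_N\le N^{-1/2}e^{C\sqrt{\log N}} && (d=1),\\
cN^{-1/2}&\le R_N\le N^{-c_2\min(T,1)} && (d=2),\\
e^{-C_d(T\log N)^\alpha}&\le R_N\le e^{-c_d(T\log N)^\alpha} && (d\ge3).
\end{aligned}$$

The upper bounds rest on a deterministic statement.

**Theorem 2 (Short-term agreement persists).** There is $\varepsilon_0=\varepsilon_0(d,B,T)>0$ with the following property. Let $F$ and $\tilde F$ be the safety curves of two admissible systems, whose safe sets and initial laws may differ. If $|F-\tilde F|\le\varepsilon\le\varepsilon_0$ on $[0,T]$, then
$$\sup_{t\ge0}|F(t)-\tilde F(t)|\le\omega(\varepsilon):=\begin{cases}\varepsilon\, e^{C\sqrt{\log(1/\varepsilon)}},&d=1,\\ \varepsilon^{c_2\min(T,1)},&d=2,\\ e^{-c_d(T\log(1/\varepsilon))^\alpha},&d\ge3.\end{cases}$$

**Corollary 3 (Every fit generalizes).**

(a) Let $\varepsilon\le\varepsilon_0$. With probability at least $1-2e^{-N\varepsilon^2/2}$, the true drift has loss below $\varepsilon/2$, and every admissible $\hat f$ with loss below $\varepsilon/2$ satisfies
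$$\sup_{t\ge0}|F_{\hat f}(\rho,t)-F_f(\rho,t)|\le\omega(\varepsilon).$$

(b) Let $\Omega'\subset\Omega$ be compact, $h=N^{-1/(d+2)}$ and $\varepsilon=h\log N$. Divide the rollouts evenly among the points of $\Omega\cap h\mathbb Z^d$, and use the largest of the pointwise losses. For large $N$, with probability at least $1-1/N$, the true drift has loss below $\varepsilon/2$, and every admissible $\hat f$ with this property satisfies
$$\sup_{\Omega'\times[0,\infty)}\big(|F_{\hat f}-F_f|+|\nabla F_{\hat f}-\nabla F_f|\big)\le C\,(\omega(\varepsilon)+h)^{1/3}.$$
Here $C$ and the threshold on $N$ also depend on $\Omega$ and $\Omega'$.

The next two theorems show that the exponent $\alpha$ cannot be improved.

**Theorem 4 (Adaptive sampling does not help).** Let $d\ge3$. For every large $N$ there are a convex safe set of volume one, a state $x^\star$ and a smooth drift $f_N$ such that every learner has
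$$\max_{f\in\{0,f_N\}}\mathbb E\,\sup_{t\ge0}|\hat F(t)-F_f(x^\star,t)|\ge e^{-C_d(T\log N)^\alpha}.$$
Moreover, $\|f_N\|_{C^r}\to0$ for every $r$.

**Theorem 5 (A fixed box is already hard).** Let $d\ge3$. Let $\Omega$ be the box of volume one with sides proportional to $2^{-(i-1)/(2d)}$, $i=1,\dots,d$, and let the density of $\rho$ be proportional to its first Dirichlet eigenfunction. Suppose that rollouts start from independent draws of $\rho$ and that only their outcomes are recorded. For every large $N$ there is a trigonometric polynomial drift $f_N$ such that every estimator has
$$\max_{f\in\{0,f_N\}}\mathbb E\,\sup_{t\ge0}|\hat F(t)-F_f(\rho,t)|\ge e^{-C_d(T\log N)^\alpha}.$$
Moreover, $\|f_N\|_{C^r}\to0$ for every $r$.

The proofs are in Appendix A. Informally, the exponent arises as follows. At time $s$, only about $(m/s)^{d/2}$ modes of (1) exceed $e^{-m}$, and extrapolating from $s$ to $2s$ costs a constant factor per mode. Accuracy $e^{-m}$ therefore persists forever once $s\gtrsim m^{1-2/d}$. Analytic continuation reaches time $s$ with accuracy $N^{-cT/s}$. Equating the two gives $m\asymp(T\log N)^\alpha$.

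The safe set in Theorem 4 is a tube that becomes thinner as $N$ grows. Theorem 5 shows that, for plain MC data, the rate is not an artifact of such degenerate geometry.

## 6. Conclusion

The form of the risk PDE alone makes long-term risk learnable from short safety labels. The cost is polynomial in dimensions one and two and quasi-polynomial from dimension three on, where no learner improves the order of the exponent. Our results concern additive error and the number of samples. They do not address the cost of finding a fit, degenerate noise, or learners that record whole state trajectories. The sharp constants, including the exact power of $N$ for $d=2$, remain open.

## Appendix A. Proof of Theorems

### A.1 Proof of Theorem 2

Let $P_tu(x)=\mathbb E_x[u(x_t);\,t<\tau]$, so that $F_f(\cdot,t)=P_t1$. The operator $P_t$ is a contraction in the supremum norm. On $L^2(\Omega)$ it is the semigroup of the form
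$$\mathfrak a(u,v)=\tfrac12\int\nabla u\cdot\nabla\bar v-\int(f\cdot\nabla u)\,\bar v,\qquad u,v\in H^1_0(\Omega).$$
See Ouhabaz (2005) for semigroups of sectorial forms.

We use the inequality of Li and Yau (1983) in the following form. There is $\gamma=\gamma(d)>0$ such that, if $|\Omega|\le1$, every $L^2$-orthonormal family $e_1,\dots,e_k$ in $H_0^1(\Omega)$ satisfies $\sum_j\|\nabla e_j\|_2^2\ge4\gamma k^{1+2/d}$.

**Lemma 6.** Put $\Gamma=e^{B^2T/8}(\pi T/2)^{-d/4}$ and $\beta=e^{-B^2}/4$.

(a) $\|P_tu\|_\infty\le\Gamma\|u\|_2$ for $t\ge T/4$.

(b) $P_t1\le e^{-\beta(t-1)}$ for $t\ge0$.

(c) $P_z$ is holomorphic for $\operatorname{Re}z>0$, and $\|P_z\|_{2\to2}\le\exp\big(B^2/(2\operatorname{Re}(1/z))\big)$.

(d) If $u_1,\dots,u_k$ are real with $\|u_j\|_2\le1$, then for each $t>0$ some unit vector $a\in\mathbb R^k$ satisfies
$$\Big\|P_t\sum_ja_ju_j\Big\|_2\le e^{-t(\gamma k^{2/d}-B^2)}.$$

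*Proof.* Extend $f$ by zero. On $[0,t]$, the Girsanov densities between the system and Brownian motion have second moment at most $e^{B^2t}$, in either direction. By Cauchy–Schwarz,
$$|P_tu(x)|\le e^{B^2t/2}(2\pi t)^{-d/4}\|u\|_2 .$$
This proves (a) at $t=T/4$, and contractivity gives the later times.

Brownian motion lies outside $\Omega$ at time $1$ with probability at least $1-(2\pi)^{-d/2}\ge1/2$. By Cauchy–Schwarz, the system does so with probability at least $\beta$. The Markov property gives (b).

For $|\theta|<\pi/2$ the form $e^{i\theta}\mathfrak a$ is closed and sectorial, and
$$\operatorname{Re}\,e^{i\theta}\mathfrak a(u,u)\ge\tfrac12\cos\theta\,\|\nabla u\|_2^2-B\|\nabla u\|_2\|u\|_2\ge-\frac{B^2}{2\cos\theta}\|u\|_2^2 .$$
This gives (c).

For (d), let $D(t)$ be the Gram determinant of $P_tu_1,\dots,P_tu_k$. Then $D(0)\le1$, and once $D$ vanishes it stays zero. While $D>0$, choose an orthonormal basis $e_j$ of the span of these functions. Liouville's formula gives
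$$(\log D)'=-2\sum_j\mathfrak a(e_j,e_j)\le-2\sum_j\big(\tfrac14\|\nabla e_j\|_2^2-B^2\big)\le-2k(\gamma k^{2/d}-B^2).$$
The least eigenvalue of the Gram matrix is at most $D^{1/k}$. Take $a$ to be a corresponding eigenvector. ∎

Write $g=F-\tilde F$ and $M(s)=\sup_{[0,s]}|g|$, so that $M(T)\le\varepsilon\le1$.

**Lemma 7 (Continuation).** For $s\ge T$,
$$M(s)\le(1+2\Gamma)\,e^{B^2s}\,\varepsilon^{T/(2\pi s)}.$$

*Proof.* By Lemma 6(a,c), the function $z\mapsto g(T/2+z)$ is holomorphic and bounded by $2\Gamma e^{B^2s}$ where $\operatorname{Re}(1/z)>1/(2s)$. In the variable $u=1/z-1/(2s)$, this region is the right half-plane. The function is bounded by $\varepsilon$ on the ray $[a,\infty)$, where $a=2/T-1/(2s)$.

The harmonic measure of this ray in the slit half-plane is $(2/\pi)\operatorname{Re}\arcsin(u/a)$. For $T/2<z\le s$ we have $1/(2s)\le u<a$, so the harmonic measure is at least $T/(2\pi s)$. The two-constants theorem (Ransford, 1995) gives the claim. ∎

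Fix an integer $k_0\ge1$ with $\gamma k_0^{2/d}\ge2B^2$.

**Lemma 8 (Doubling).** For $s\ge T$ and every integer $k\ge k_0$,
$$M(2s)\le e^{11k}\big(M(s)+\delta\big),\qquad\delta=\Gamma e^{-\gamma sk^{2/d}/8}.$$

*Proof.* Let $h=s/(4k)$, and let $Sv(t)=v(t+h)$ act on bounded functions on $[s/2,\infty)$, with the supremum norm $\|\cdot\|$. For a polynomial $a$, let $|a|_1$ be the sum of the moduli of its coefficients.

Apply Lemma 6(d) at time $s/4$ to the functions $P_{jh}1$, $0\le j<k$, and then apply Lemma 6(a). We obtain a nonzero polynomial $a$ of degree less than $k$ with
$$\|a(S)F\|\le|a|_1\,\delta .$$
This inequality is homogeneous in $a$. We may therefore normalize $a$ to be a product of factors $z-\zeta$ with $|\zeta|\le2$ and factors $1-z/\zeta$ with $|\zeta|>2$. Then $|a|_1\le3^k$. Choose $\tilde a$ in the same way for $\tilde F$. It follows that
$$\|a(S)\tilde a(S)g\|\le2\cdot3^{2k}\delta .$$

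Each operator $1-S/\zeta$ with $|\zeta|>2$ has an inverse of norm at most $2$. Let $\zeta_1,\dots,\zeta_r$ be the remaining roots of $a\tilde a$, so that $r\le2k$. Define $g_0=g$ and $g_i=(S-\zeta_i)g_{i-1}$. Then $\|g_r\|\le2\cdot6^{2k}\delta$.

Fix $t_0\in[s/2,s/2+h)$, and let $m_j$ be the largest of $\|g_r\|$ and the numbers $|g_i(t_0+jh)|$, $i<r$. The values $g_i(t_0)$, $i<r$, involve $g$ only on $[s/2,s]$. Hence $m_0\le2\cdot6^{2k}(M(s)+\delta)$. The identity
$$g_i(t+h)=g_{i+1}(t)+\zeta_{i+1}g_i(t)$$
gives $m_{j+1}\le3m_j$. As $t_0$ varies, the points $t_0+jh$ with $j\le6k$ cover $[s/2,2s]$. Finally, $2\cdot6^{2k}3^{6k}\le e^{11k}$. ∎

*Proof of Theorem 2.* Let $m\ge2$ and $s_0\ge T$. Put
$$s_j=2^js_0,\qquad k_j=k_0+\big\lceil(32m/(\gamma s_j))^{d/2}\big\rceil .$$
Lemma 8 gives
$$M(s_{j+1})\le e^{11k_j}\big(M(s_j)+\Gamma e^{-4m}\big).$$
Let $J$ be the first index with $\beta(s_J-1)\ge4m$. Then $J\le C\log m$, and $|g|\le e^{-4m}$ beyond $s_J$ by Lemma 6(b). Summing a geometric series gives
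$$\sum_{j<J}k_j\le(k_0+1)J+4\,(32m/(\gamma s_0))^{d/2}.$$
Therefore
$$\sup_{t\ge0}|g(t)|\le m^C\exp\Big(44\Big(\frac{32m}{\gamma s_0}\Big)^{d/2}\Big)\big(M(s_0)+e^{-4m}\big). \tag{2}$$

Let $n=\log(1/\varepsilon)$. For $d=1$, take $s_0=T$ and $m=n/4$ in (2).

For $d\ge2$, fix $A=A(d)\ge1$ with $44(32/(\gamma A))^{d/2}\le1$, and choose
$$\begin{aligned}
&s_0=\max(T,A),\qquad m=nT/(8\pi s_0)&&(d=2),\\
&m=(nT/(8\pi A))^\alpha,\qquad s_0=Am^{1-2/d}&&(d\ge3).
\end{aligned}$$
In both cases, as $n\to\infty$, we have $s_0\ge T$, $s_0=o(m)$, $s_0\ge Am^{1-2/d}$ and $nT/(2\pi s_0)=4m$. Lemma 7 gives $M(s_0)\le e^{-3m}$ for large $n$. The exponential factor in (2) is at most $e^m$. Thus $\sup|g|\le e^{-m}$ for large $n$, which is the claimed bound. ∎

### A.2 Proof of Corollary 3

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\mathbb P(\mathcal L(f)\ge\varepsilon/2)\le2e^{-N\varepsilon^2/2}$. Outside this event, the fitted and true curves differ by at most $\varepsilon$ on $[0,T]$. Theorem 2 gives (a).

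In (b) there are at most $Ch^{-d}$ grid points, each with at least $ch^{-2}$ rollouts. By (a) and a union bound, the error is at most $\omega(\varepsilon)$ at all grid points and all horizons, except with probability $Ch^{-d}e^{-c\log^2N}\le1/N$.

Extend $F_f$ and $F_{\hat f}$ by $1$ to negative times. They then solve their equations on $\Omega\times\mathbb R$ and take values in $[0,1]$. Interior $W^{2,1}_p$ estimates and Sobolev embedding (Lieberman, 1996) bound their spatial $C^{1,1/2}$ norms near $\Omega'$, uniformly in $t$ and in the admissible drift. Their difference is thus at most $\eta=\omega(\varepsilon)+Ch$ on a neighbourhood of $\Omega'$. A difference quotient with step $\eta^{2/3}$ bounds its gradient by $C\eta^{1/3}$. ∎

### A.3 Proof of Theorem 4

Both lower bounds use Le Cam's two-point argument (Tsybakov, 2009).

**Lemma 9.** Suppose that, for every permitted way of starting a rollout, the outcome laws under two admissible drifts differ by at most $1/(4N)$ in total variation. Suppose also that their mean exit times from $\rho$ differ by $D$. Then every learner has expected uniform error at least $cD^2$ for one of the two drifts.

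*Proof.* Let $\Delta$ be the uniform distance between the two safety curves. By Lemma 6(b),
$$D\le\int_0^\infty\min\big(\Delta,e^{-\beta(t-1)}\big)\,dt\le C\sqrt\Delta .$$
Coupling the rollouts one at a time shows that the two laws of the whole record differ by at most $1/4$. Under one of them, the error is therefore at least $\Delta/2$ with probability at least $3/8$. ∎

*The construction.* Write $x=(x_1,y)$ with $y\in\mathbb R^{d-1}$. Put $L=\sqrt{72T\log(8N)}$, and take a tube with one oblique end:
$$\Omega=\{(x_1,y):\ |y|<w,\ 0<x_1<L+y_1\}.$$
The radius $w=c_dL^{-1/(d-1)}$ is chosen so that $|\Omega|=1$. Since $d\ge3$, we can define $Jy=(-y_2,y_1,0,\dots,0)$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/3,\infty)$, and let
$$f_N(x)=\big(0,\ L^{-1}\chi(x_1/L)\,Jy\big).$$
This is a divergence-free rotation near the flat end, and each of its $C^r$ norms is $O(1/L)$.

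*Short rollouts cannot detect the rotation.* Let $(\xi_t,y_t)$ be Brownian motion started at any $x\in\Omega$, and put $\Theta_t=L^{-1}\int_0^t\chi(\xi_s/L)\,ds$. By Itô's formula and Lévy's characterization, $(\xi_t,e^{\Theta_tJ}y_t)$ is a diffusion with drift $f_N$.

Suppose that $|\xi_t-x_1|<L/6$ on $[0,T]$. If $x_1>L/2$, the two paths coincide. If $x_1\le L/2$, both stay in the region where membership in $\Omega$ depends only on $\xi_t$ and $|y_t|$. In either case the outcomes agree. The outcome laws therefore differ by at most $2e^{-L^2/(72T)}=1/(4N)$, for every initial state.

*The mean exit times differ.* Let $u_0$ and $u_1$ be the mean exit times for the drifts $0$ and $f_N$. They vanish on $\partial\Omega$ and satisfy
$$\tfrac12\Delta u_0=-1,\qquad\tfrac12\Delta u_1+f_N\cdot\nabla u_1=-1 .$$
Let $\Phi(y)=\varphi(|y|)y_1$ be the Dirichlet eigenfunction of the ball $\{|y|<w\}$ that is positive for $y_1>0$, normalized by $\int|\Phi|=1$. Then $-\Delta\Phi=\mu^2\Phi$ with $\mu=C_d/w$. Put
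$$v(x_1)=\int u_0(x_1,y)\Phi(y)\,dy,\qquad 0<x_1<L-w .$$
Since $\int\Phi=0$, we have $v''=\mu^2v$ and $v(0)=0$. Hence $v=a\sinh(\mu x_1)$ for some constant $a$.

To bound $a$ from below, let $x'$ be the reflection of $x$ in $\{y_1=0\}$. The function $q(x)=u_0(x)-u_0(x')$ is harmonic on
$$U=\{y_1>0,\ |y|<w,\ 0<x_1<L-y_1\}.$$
It vanishes on $\partial U$ except on the face $x_1=L-y_1$. On that face $q=u_0\ge\operatorname{dist}(x,\partial\Omega)^2/d$, by comparison with an inscribed ball. In particular $q\ge0$ on $U$.

On $U\cap\{x_1>L-3w\}$, the function $q$ thus dominates the positive harmonic function with boundary values $\operatorname{dist}(x,\partial\Omega)^2/d$ on that face and zero elsewhere. After translation and scaling by $w$, this boundary problem does not depend on $N$. It follows that
$$v(L-2w)=\int_{y_1>0}q(L-2w,y)\Phi(y)\,dy\ge c_dw^2,\qquad\text{so}\qquad a\ge c_dw^2e^{-\mu L}.$$

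Fix a smooth $\zeta\ge0$ supported in $(1,2)$ with integral one, and let $\psi(x)=\zeta(x_1)\varphi(|y|)y_2$. Then $\psi$ vanishes on $\partial\Omega$, and $f_N\cdot\nabla\psi=L^{-1}\zeta\Phi$. Testing the equation
$$(\tfrac12\Delta+f_N\cdot\nabla)(u_1-u_0)=-f_N\cdot\nabla u_0$$
against $\psi$ gives
$$\int(u_1-u_0)\big(\tfrac12\Delta\psi-f_N\cdot\nabla\psi\big)=\frac1L\int\zeta v\ge\frac{a\sinh\mu}{L}.$$
The left side is at most $C_d(1+\mu^2)\|u_1-u_0\|_\infty$. For large $N$, some state $x^\star$ therefore has $|u_1-u_0|(x^\star)\ge e^{-2\mu L}$. Since
$$\mu L=C_dL^{d/(d-1)}\le C_d(T\log N)^\alpha,$$
Lemma 9 completes the proof. ∎

### A.4 Proof of Theorem 5

The plan is to find a combination of the decay modes of the box that is negligible on $[0,T]$ but has a large integral. We realize it as the first-order response to a drift, and then cancel the nonlinear response on $[0,T]$ by a fixed point argument.

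We rescale the box to $\Omega=\prod_i(0,a_i)$ with $\pi^2/(2a_i^2)=2^{(i-1)/d}/4$. This changes times and drifts by factors depending only on $d$. In this subsection $C$ depends only on $d$, and $N$ is large. Set
$$Y=\sqrt{(\log N)/T},\qquad p=\lceil TY\rceil,\qquad K=p^{d/(d-1)},\qquad X=\lceil Y^4\rceil .$$
Then $K\sim(T\log N)^\alpha$. Since $1/2<\alpha<1$,
$$K=o(\log N),\qquad\log N=o(K^2),\qquad p\log X=o(K). \tag{3}$$

**Step 1: choice of modes.** For $m\in\mathbb Z^d$ put
$$\lambda_m=\tfrac14\sum_i2^{(i-1)/d}m_i^2,\qquad\kappa_m=\sqrt{\lambda_m}.$$
The letters $k,k'$ denote vectors of odd positive integers.

If $k\ne k'$ and $\kappa_k,\kappa_{k'}\le X$, then $4(\lambda_k-\lambda_{k'})$ is a nonzero algebraic integer of $\mathbb Q(2^{1/d})$ whose conjugates have modulus at most $8X^2$. Its field norm has modulus at least one, so $|\kappa_k-\kappa_{k'}|\ge X^{-2d}$.

Increasing $k_1$ by $2$ increases $\kappa_k$ by at most $1$. Letting $k_2,\dots,k_d$ range up to a small multiple of $j$, we see that for large $j$ the window $[j,j+1)$ contains at least $j^{d-1}/C$ of the numbers $\kappa_k$.

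Take $j_*=\lceil Cp^{1/(d-1)}\rceil$ so that this count is at least $2p$ for $j\ge j_*$. Select $2p$ values from each window with $j_*\le j<2j_*$, and $p$ values from each window with $2j_*\le j<X$. Let $I$ be the set of selected indices, and let $Z=\{\pm\kappa_k:k\in I\}$. Note that $pj_*\le CK$ and $|Z|\le e^K$.

For $c\in\mathbb R^I$ define
$$E_c(t)=\sum_kc_ke^{-\lambda_kt},\qquad\|c\|=\sum_k|c_k|e^{\kappa_k/Y}.$$
For real $g\in C[0,T]$ define
$$\|g\|_*=\inf_\mu\Big\{\int e^{\sqrt\lambda/Y}|\mu|(d\lambda)+N^2\sup_{t\le T}\Big|g(t)-\int e^{-\lambda t}\mu(d\lambda)\Big|\Big\},$$
where $\mu$ ranges over finite signed measures on $[0,\infty)$. This norm lies between $\|g\|_\infty$ and $N^2\|g\|_\infty$. It is submultiplicative, by convolution of measures and subadditivity of the square root.

**Step 2: approximation by the selected modes.**

**Lemma 10.** (a) For each $g\in C[0,T]$ there is $c\in\mathbb R^I$ with $\|c\|\le e^{CK}\|g\|_*$ and $|g-E_c|\le2N^{-2}\|g\|_*$ on $[0,T]$.

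(b) There is $c^\circ\in\mathbb R^I$ with $\|c^\circ\|\le e^{CK}$, $|E_{c^\circ}|\le N^{-2}$ on $[0,T]$, and $\big|\sum_kc_k^\circ/\lambda_k-1\big|\le N^{-2}$.

*Proof.* The product
$$\Pi(\zeta)=\prod_{z\in Z}\tanh\frac{\pi(\zeta-z)}{4Y}$$
is holomorphic on the strip $|\operatorname{Im}\zeta|\le Y$ and has modulus one on its boundary. For real $x$ put $U(x)=-\log|\tanh(\pi x/(4Y))|$. This function is even and positive. It satisfies $\int U=\pi Y$ and $|U'(x)|\le1/|x|$, and $U(x)\le\log(CY/|x|)$ for $|x|\le2$.

The windows and their mirror images tile $(-X,X)$. Call a window, and each node of $Z$ in it, *far* from $x$ if the window has distance at least one from $x$. At most three windows are not far. We claim that
$$\Big|\sum_{z\text{ far}}U(x-z)-p\int_{-X}^XU(x-u)\,du\Big|\le CK. \tag{4}$$

Let $n(u)$ be the number of nodes in the window containing $u$. Replacing the nodes of a window at distance $r\ge1$ by the density $n(u)$ changes the sum by at most $2p/r$. These errors total at most $Cp\log X$. The other windows contribute at most $Cp\log Y$ to $\int n(u)U(x-u)\,du$.

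On $(-X,X)$ the function $n-p$ is supported in $[-2j_*,2j_*]$, is bounded by $p$, and has integral zero. With $r=\max(|x|,j_*)$, we may therefore subtract $U(r)$ from $U(x-u)$ and obtain
$$\Big|\int_{-X}^X(n(u)-p)\,U(x-u)\,du\Big|\le p\int_{-2j_*}^{2j_*}\Big|\log\frac{|x-u|}{r}\Big|\,du\le Cpj_* .$$
Together with (3), this proves (4).

For $|x|\le X/2$, the quantity $p\int_{-X}^XU(x-u)\,du$ equals $\pi pY-o(1)$. Each factor of $\Pi(x)$ has modulus at most $\min(1,|x-z|)$. Hence, for every $z\in Z$,
$$|\Pi(x)|+|\Pi(x)/(x-z)|\le e^{-\pi pY+CK}\qquad(|x|\le X/2).$$
At a node $z$, at most $6p$ other nodes are not far. By the separation in Step 1, each contributes at most $C\log X$ to $-\log|\Pi'(z)|$. Hence (3) and (4) give $|\Pi'(z)|\ge e^{-\pi pY-CK}$. The real functions
$$\ell_z(x)=\frac{\Pi(x)}{(x-z)\,\Pi'(z)}$$
are therefore bounded by $e^{CK}$ for $|x|\le X/2$.

Let $G(\zeta)=\zeta^{2l}e^{-t\zeta^2}/\cosh(\zeta/Y)$, with $l\in\{0,1\}$ and $0\le t\le T$. Integrate $G(\zeta)/(\Pi(\zeta)(\zeta-x))$ around the strip. For $|x|\le X/2$, the residue theorem gives
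$$\Big|G(x)-\sum_{z\in Z}\ell_z(x)G(z)\Big|\le CY^2e^{TY^2}|\Pi(x)|\le N^{-2}. \tag{5}$$
The last inequality uses $pY\ge TY^2=\log N$, $\pi-1>2$ and (3).

Define
$$c_k(x)=\big(\ell_{\kappa_k}(x)+\ell_{-\kappa_k}(x)\big)\frac{\cosh(x/Y)}{\cosh(\kappa_k/Y)}\quad(0\le x\le X/2),\qquad c_k(x)=0\quad(x>X/2).$$
For all $x\ge0$ and $t\in[0,T]$,
$$\|c(x)\|\le e^{CK}e^{x/Y},\qquad|e^{-tx^2}-E_{c(x)}(t)|\le N^{-2}e^{x/Y}.$$
For $x\le X/2$ this follows from (5) with $l=0$. For $x>X/2$ it holds because $e^{x/Y}\ge N^2$. Integrating $c(\sqrt\lambda)$ against a nearly optimal measure $\mu$ proves (a).

For (b), take $c_k^\circ=\lambda_kc_k(0)$. Apply (5) at $x=0$, first with $l=1$ and then with $l=0$, $t=0$. ∎

**Step 3: a drift for each mode.** In the $i$th coordinate write $\vartheta=\pi x_i/a_i$. For odd $j$ put $\phi_j(x_i)=\frac{\pi j}{2a_i}\sin(j\vartheta)$, which has integral one over $(0,a_i)$. Let $\rho_k=\prod_i\phi_{k_i}(x_i)$. Then
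$$-\tfrac12\Delta\rho_k=\lambda_k\rho_k,\qquad\int\rho_k(x)F_0(x,t)\,dx=e^{-\lambda_kt}.$$
The initial density is $\rho=\rho_{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$.

Define a vector field $b_k$ by
$$(b_k)_i=-\frac{\int_0^{x_i}(\phi_{k_i}-\phi_1)}{\phi_1(x_i)}\ \prod_{l<i}\frac{\phi_{k_l}(x_l)}{\phi_1(x_l)}.$$
A telescoping sum gives $-\operatorname{div}(\rho b_k)=\rho_k-\rho$. The identities
$$\frac{\cos\vartheta-\cos j\vartheta}{2\sin\vartheta}=\sum_{l=1}^{(j-1)/2}\sin2l\vartheta,\qquad\frac{\sin j\vartheta}{\sin\vartheta}=1+2\sum_{l=1}^{(j-1)/2}\cos2l\vartheta$$
show that $b_k$ is a trigonometric polynomial. Its $i$th component is odd in $x_i$ and even in the other variables.

For $c\in\mathbb R^I$ put $b=\sum c_kb_k$ and $\nu=\sum c_k(\rho_k-\rho)$. Expand in the functions $e^{\mathrm i\xi_m\cdot x}$, where $\xi_m=(\pi m_i/a_i)_i$, and write $|u|_Y=\sum_m|\hat u(m)|e^{\kappa_m/Y}$. The frequencies $m$ of $b_k$ and of $\rho_k-\rho$ satisfy $\kappa_m\le\kappa_k\le X$. Hence
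$$|b|_Y+|\nu|_Y\le CX^{2d}\|c\|\le e^K\|c\|. \tag{6}$$

Let $g(t)=F_b(\rho,t)-F_0(\rho,t)$. Testing (1) against $\rho$ gives $g(0)=0$ and
$$g'+\lambda_{\mathbf 1}g=r:=E_c-E_c(0)e^{-\lambda_{\mathbf 1}t}+Q_c,\qquad Q_c(t)=\int_\Omega\nu\,(F_b-F_0)(x,t)\,dx. \tag{7}$$

**Step 4: the nonlinear term.**

**Lemma 11.** There is $C$ such that, on the ball $\|c\|\le e^{-CK}$, the map $c\mapsto Q_c\in C[0,T]$ is continuous and
$$\|Q_c\|_*+\Big|\int_0^\infty Q_c\,dt\Big|\le e^{CK}\|c\|^2 .$$

*Proof.* We first show that the function $t$ satisfies $\|t\|_*\le e^{2K}$. With $\delta=e^{-K}$,
$$t=\delta^{-1}\sum_{l\ge1}(1-e^{-\delta t})^l/l .$$
The first $\lceil K\rceil$ terms form the Laplace transform of a measure of weighted mass at most $8(2e)^K$. The remaining terms sum to at most $2T(\delta T)^{\lceil K\rceil}$, which is at most $N^{-2}$ by (3).

Let $v$ solve $\partial_tv=\frac12\Delta v-\operatorname{div}(bv)$ with $v(0)=\nu$ on the torus with periods $2a_i$. By the parities of $b$, the function $v$ stays odd in every variable, so it vanishes on $\partial\Omega$. By duality, $\int_\Omega\nu F_b(\cdot,t)=\int_\Omega v(t)$.

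Expand $v$ in its Duhamel series in powers of $b$. The terms of order $j\ge1$ make up $Q_c$. The term of order $j$ is a sum over frequencies $m_0$ of $\nu$ and $q_1,\dots,q_j$ of $b$. With $m_l=m_0+q_1+\dots+q_l$, the summand is
$$\hat\nu(m_0)\prod_{l=1}^j\big(-\mathrm i\,\xi_{m_l}\cdot\hat b(q_l)\big)\ \int_\Omega e^{\mathrm i\xi_{m_j}\cdot x}dx\ \int_{\substack{s_l\ge0\\ s_0+\dots+s_j=t}}e^{-\sum_ls_l\lambda_{m_l}}\,ds_1\cdots ds_j .$$
We have $|\xi_{m_l}|\le\sqrt2\,(l+1)X$. The last integral equals $t^j/j!$ times the Laplace transform of a probability measure supported where
$$\sqrt\lambda\le\kappa_{m_0}+\kappa_{q_1}+\dots+\kappa_{q_j}.$$
Taking real parts and using submultiplicativity, we obtain
$$\|Q_c\|_*\le|\Omega|\,|\nu|_Y\sum_{j\ge1}(j+1)\big(\sqrt2\,X\,|b|_Y\,\|t\|_*\big)^j .$$
By (6), this is at most $e^{CK}\|c\|^2$ on the stated ball. The same bounds show that the series and its spatial derivatives converge uniformly on $[0,T]$ and on the ball. This justifies the expansion and gives continuity.

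Finally, $\int_0^\infty Q_c\,dt=\int_\Omega\nu\,(u_b-u_0)$, where $u_b$ and $u_0$ are the mean exit times. The energy estimate for $\frac12\Delta(u_b-u_0)=-b\cdot\nabla u_b$ gives $\|u_b-u_0\|_2\le C\|b\|_\infty$ for small $b$. Now apply (6). ∎

**Step 5: cancellation.** Let $H=e^{CK}\ge e^K$ dominate all the factors $e^{CK}$ in Lemmas 10 and 11. Put $\epsilon=H^{-6}$ and $\mathcal K=\{e\in\mathbb R^I:\|e\|\le\epsilon/H\}$. To each $e\in\mathcal K$ assign the set
$$\big\{e'\in\mathcal K:\ |E_{e'}+Q_{\epsilon c^\circ+e}|\le\epsilon N^{-2}\text{ on }[0,T]\big\}.$$
Since $\|\epsilon c^\circ+e\|\le2\epsilon H$, Lemma 11 gives $\|Q_{\epsilon c^\circ+e}\|_*\le4\epsilon H^{-3}$. By Lemma 10(a), the assigned set is nonempty. It is convex, and the correspondence has closed graph. Kakutani's theorem provides a fixed point $e$.

Take $c=\epsilon c^\circ+e$ and let $f_N=b$. By (6), $\|f_N\|_{C^r}\le(CX)^re^K\cdot2H^{-5}\to0$ for every $r$.

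By Lemma 10(b), $|E_c+Q_c|\le2\epsilon N^{-2}$ on $[0,T]$. Since $Q_c(0)=0$, also $|E_c(0)|\le2\epsilon N^{-2}$. Thus $|r|\le4\epsilon N^{-2}$ on $[0,T]$, and (7) gives $|g'|\le8\epsilon N^{-2}$ there. The total variation distance between the two outcome laws is
$$\tfrac12\Big(\int_0^T|g'|\,dt+|g(T)|\Big)\le8TN^{-2}\le\frac1{4N}.$$

On the other hand, integrating (7) over $[0,\infty)$ gives
$$\lambda_{\mathbf 1}\int_0^\infty g\,dt=\sum_k\frac{c_k}{\lambda_k}-\frac{E_c(0)}{\lambda_{\mathbf 1}}+\int_0^\infty Q_c\,dt=\epsilon\big(1+O(N^{-2})+O(H^{-1})\big).$$
The mean exit times therefore differ by at least $\epsilon/(2\lambda_{\mathbf 1})\ge e^{-CK}$. Scaling back to volume one and applying Lemma 9 proves Theorem 5. ∎

### A.5 Proof of Theorem 1

Take $\varepsilon=\sqrt{2\log(2N)/N}$ in Corollary 3(a). A fit can be selected measurably from a countable family of drifts whose curves are dense among all admissible curves in $C[0,T]$. If no fit exists, return zero. This gives $R_N\le\omega(\varepsilon)+1/N$, which yields the three upper bounds.

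For $d\ge3$, the lower bound is Theorem 4.

For $d\le2$, take the unit cube, a target state $x$ with first coordinate $1/4$, and constant drifts $\theta e_1$. By Girsanov's theorem, $F_{\theta e_1}(x,t)$ is smooth in $\theta$, with derivative $\mathbb E_x[(x_t)_1-1/4;\,\tau>t]$ at $\theta=0$. This derivative is positive for some fixed large $t$, because the conditional mean of $(x_t)_1$ given survival tends to $1/2$. For any learner, the Kullback–Leibler divergence between the records under the drifts $0$ and $\theta e_1$ is at most $NT\theta^2/2$. Taking $\theta=(NT)^{-1/2}$, Pinsker's inequality and the two-point argument give $R_N\ge cN^{-1/2}$. ∎
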